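# The Exact Noise Limit of Linear Distributed Optimization with Identical Gains

Claude

*Autonomous unpublished manuscript*

Abstract— **Wang and Elia proposed a model for distributed optimization with two Laplacians in its feedback loop, and suggested averaging its states to remove additive noise. We show that this method, suitably tuned, is optimal among linear algorithms whose nodes use identical gains and a fixed Laplacian, even if the gains vary in time and memory is unlimited. For normalized quadratic costs with identity Hessians, the best worst-case mean square error at signal energy $E$ is exactly $B/(E+4B)$ on every connected graph, where $B$ is an explicit sum of inverse squared Laplacian eigenvalues. For arbitrary positive definite Hessians, we find the sharp asymptotic constant among algorithms that tolerate vanishing gradient errors. In both cases the averaged model approaches the limit, after a local shrinkage in the first case. At a fixed signal-to-noise ratio, a ring of $m$ nodes needs order $m^3$ rounds in this class, although it mixes in order $m^2$.**

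Keywords: Distributed optimization, additive noise, fundamental limitations, Laplacian, minimax risk.

## I. Introduction

When the nodes of a network minimize a sum of private convex functions, the noise on their links can accumulate in the states of the algorithm. Wang and Elia [1] addressed this with a proportional-integral model that applies the Laplacian twice per iteration, a structure also used for averaging in [2]. From their simulations, they suggested that time averages of the states would recover the optimum despite noise. They also conjectured that in some cases the model is about as fast as consensus. This paper asks how much better any algorithm of the same kind can do under noise.

The robustness of particular algorithms is well studied. Bin, Notarnicola and Parisini [3] proved input-to-state stability of the model of [1] relative to its set of optimal equilibria. The closest work to ours is by Lei, Chen and Fang [4]. They proved asymptotic normality and efficiency for a primal-dual recursion of this type with noisy communication. Efficiency there has the meaning it has in stochastic approximation [5]: it concerns one given recursion, and does not compare algorithms that send different messages. Noise-tolerant forms of gradient tracking appear in [6], [7]. Noise amplification has been related to the Laplacian spectrum for consensus and momentum iterations [8], [9], [10], and for local feedback on tori [11].

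We optimize over the algorithm itself, under a budget on transmitted energy. The competitors are all linear algorithms with identical gains at the nodes and a fixed Laplacian. We obtain four results for quadratic costs.

1. For identity Hessians, we compute the minimax error exactly, for every graph and every budget on signal energy (Theorem 4.2).
2. For each collection of positive definite Hessians, we find the best asymptotic constant among algorithms that tolerate vanishing gradient errors (Theorem 4.4). The averaged model approaches this constant, and does so also for smooth strongly convex costs with those Hessians at the optimum (Theorem 3.2).
3. The second Laplacian is needed. If the Laplacian has two distinct positive eigenvalues, an algorithm with one geometrically convergent message per iteration has an error floor under every linear post-processing (Theorem 4.5).
4. On a ring, no algorithm of the class combines consensus speed with resilience to noise at fixed power (Corollary 5.2).

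To our knowledge, these lower bounds are new. The bounds of [12] concern noiseless communication. Those of [13] allow arbitrary coding and are information theoretic. The routing scheme of [14] assigns different roles to different nodes and lies outside our class. Remark 5.3 shows that this distinction matters.

Section II defines the class of algorithms. Section III analyzes the averaged model, and Section IV proves the matching lower bounds. Section V treats convergence speed and the ring, and Section VI concludes.

## II. Problem Formulation

A network of $m\ge2$ nodes seeks the minimizer $x^*\in\mathbb R^n$ of $\sum_{i=1}^m f_i$, where only node $i$ knows $f_i$.

*Assumption 2.1:* The graph is undirected and connected, with edge weights $a_{ij}=a_{ji}>0$.

The Laplacian is given by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. Put $\mathbf L=L\otimes I_n$ and $J=\mathbf 1\otimes I_n$. A prime denotes the transpose and $\mathbf L^+$ the pseudoinverse. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

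*Assumption 2.2:* Each $f_i$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient $g_i$. It has a Hessian $H_i$ at $x^*$, and for some constant $K$,
$$|g_i(x)-g_i(x^*)-H_i(x-x^*)|\le K|x-x^*|^2\quad\text{for all }x.$$

For $x\in\mathbb R^{mn}$, let $G(x)$ stack the vectors $g_i(x_i)$. Put $G^*=G(Jx^*)$, so that $J'G^*=0$.

*Definition 2.3:* A *linear algorithm* is a fixed sequence of steps. Each step forms a linear combination, with deterministic scalar coefficients, of the vectors in $\mathbb R^{mn}$ returned by earlier steps. The empty combination is zero. There are two kinds of step.

- A *gradient step* forms $x_t$ and returns $G(x_t)$.
- A *communication step* forms a message $y_t$ and returns $\mathbf Ly_t+w_t$, where the $w_t$ are independent $N(0,\sigma^2I)$ and $\sigma>0$.

An *estimate* $\hat x$ is any such combination of finitely many returned vectors.

The coefficients are scalars because all nodes use the same gains. They may depend on the step, the graph, the noise level and the Hessians. When started at the origin with mixing matrices of the form $I-cL$, distributed gradient descent [15], EXTRA [16], gradient tracking [17] and Chebyshev gossip are all linear algorithms. So is the model of [1].

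Independent Gaussian noise of equal variance on each received value gives this channel on any regular unweighted graph. If the noise variance differs between nodes, our lower bounds hold with the smallest variance.

The error and the energy of an estimate are
$$\operatorname{err}(\hat x)=\frac1m\mathbb E|\hat x-Jx^*|^2,\qquad \frac1m\sum_t\mathbb E|y_t|^2,$$
where the sum covers the messages sent before $\hat x$ is formed. The *signal energy* is the same sum for the run with $w=0$. An energy constraint is necessary, since amplifying the messages would otherwise remove the noise. We normalize the data by
$$|x^*|^2+\frac1m|G^*|^2\le1. \tag{1}$$

Let $H=\operatorname{diag}(H_1,\dots,H_m)$. We denote by $\mathcal Q_H$ the set of quadratic problems $G(x)=Hx-b$ that satisfy (1). For $H=I$, condition (1) reads $|b|^2\le m$. On quadratic problems every message is affine in the noise, so the energy is at least the signal energy.

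Finally, define
$$\bar H=\frac1m\sum_iH_i,\qquad S_H=J(m\bar H)^{-1}J',\qquad \Pi_H=I-S_HH.$$
A quadratic problem has the solution $Jx^*=S_Hb$. The constant that governs our results is
$$B_H=\frac{\sigma^2}{m}\left(\|\Pi_H\mathbf L^+\|_F^2+\frac{\|\bar H^{-1}\|_F^2}{\lambda_2^2}\right). \tag{2}$$
For identity Hessians it equals
$$B=\frac{n\sigma^2}{m}\left(\sum_{j=2}^m\frac1{\lambda_j^2}+\frac1{\lambda_2^2}\right). \tag{3}$$

## III. The Averaged Model

In this section, we compute the error and energy of the discrete time model of [1]. The error calculation follows the averaging argument of [5], which [4] applies to a primal-dual recursion. We give a full proof because we need mean square convergence and an account of the energy.

Fix $\alpha,\beta,\gamma>0$. In iteration $k$, the nodes transmit $\gamma x(k)$ and $\gamma(\lambda_2/\alpha)z(k)$, and undo these scalings on reception. Starting from $x(0)=z(0)=0$, the model becomes
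$$\begin{aligned}
x(k+1)&=x(k)-\beta\big(\mathbf Lx(k)+\xi(k)\big)-\beta\big(\mathbf Lz(k)+\eta(k)\big)-\beta\alpha G(x(k)),\\
z(k+1)&=z(k)+\beta\big(\mathbf Lx(k)+\xi(k)\big).
\end{aligned}\tag{4}$$
Here $\xi$ and $\eta$ are independent white Gaussian noises. Their variances per coordinate are $\sigma^2/\gamma^2$ and $\sigma^2\alpha^2/(\gamma\lambda_2)^2$.

Let the subscript $\perp$ denote projection onto the range of $\mathbf L$. Put
$$z^*=-\alpha\mathbf L^+G^*,\qquad e=x-Jx^*,\qquad s=z_\perp-z^*,\qquad \Delta=G(x)-G^*.$$
The error state $\zeta=(e,s)$ then satisfies
$$\zeta(k+1)=\zeta(k)+\beta F(\zeta(k))+\beta\nu(k), \tag{5}$$
where $F(\zeta)=(-\mathbf Le-\mathbf Ls-\alpha\Delta,\ \mathbf Le)$ and $\nu=(-\xi-\eta,\ \xi_\perp)$.

*Lemma 3.1:* There is $\beta_0>0$, depending only on $L,\alpha,\mu,\ell$, such that for $\beta\le\beta_0$,
$$(\mathbb E|\zeta(k)|^4)^{1/2}\le C\big(\exp(-c\beta k)+\beta\big).$$
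The constants $c,C>0$ do not depend on $\beta$ or $k$. Without noise, the term $\beta$ can be omitted.

*Proof:* Let $W(\zeta)=|e|^2+|s|^2+2\theta e'\mathbf Ls$ with $\theta>0$. Then
$$\begin{aligned}
\nabla W'F&=-2e'\mathbf Le-2\alpha e'\Delta+2\theta\big(|\mathbf Le|^2-|\mathbf Ls|^2-(\mathbf Le+\alpha\Delta)'\mathbf Ls\big)\\
&\le-\big(2\alpha\mu-2\theta\lambda_m^2-\theta(\lambda_m+\alpha\ell)^2\big)|e|^2-\theta\lambda_2^2|s|^2 .
\end{aligned}$$
For small $\theta$, the form $W$ is therefore positive definite and $\nabla W'F\le-2cW$ for some $c>0$. Also $W(F(\zeta))\le CW(\zeta)$. Hence $\phi=\zeta+\beta F(\zeta)$ satisfies $W(\phi)\le(1-c\beta)W(\zeta)$ for small $\beta$. This proves the noise-free claim.

The vector $\nu(k)$ is centered Gaussian and independent of $\zeta(k)$. Expanding the square and using Young's inequality gives
$$\mathbb E\big[W(\phi+\beta\nu)^2\mid\zeta\big]\le W(\phi)^2+C\beta^2W(\phi)+C\beta^4\le(1-c\beta/2)W(\zeta)^2+C'\beta^3 .$$
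Iterating this bound and renaming the constants proves the lemma. ∎

Let $\hat x_T$ be the average of $x(k)$ over $T_0\le k<T$, where $T_0=\lfloor T^{3/4}\rfloor$.

*Theorem 3.2:* Let Assumptions 2.1 and 2.2 hold, and fix $\alpha$ and $\gamma$. Consider either of the following cases.

(a) The step is $\beta=T^{-2/3}$, and $E_T$ is the energy of $T$ iterations.

(b) The costs are quadratic, $\beta\le\beta_0$ is fixed, and $E_T$ is the signal energy of $T$ iterations.

Then, as $T\to\infty$,
$$\frac{E_T}{\gamma^2T}\to|x^*|^2+\frac{\lambda_2^2}{m}|\mathbf L^+G^*|^2,\qquad
\gamma^2T\operatorname{err}(\hat x_T)\to B_H+\frac{\sigma^2\|\bar H^{-1}\|_F^2}{m\alpha^2}. \tag{6}$$
Under (1), the first limit is at most one.

*Proof:* In case (a), Lemma 3.1 gives $T^{-1}\sum_{k<T}\mathbb E|\zeta(k)|^2\to0$. The component $z-z_\perp$ is a random walk with second moment $n\beta^2\sigma^2k/\gamma^2=O(T^{-1/3})$. In the noise-free run of case (b), $\zeta(k)\to0$ and $z=z_\perp$. In both cases $E_T/T$ therefore tends to the energy of the two equilibrium messages, $\gamma Jx^*$ and $-\gamma\lambda_2\mathbf L^+G^*$. This is the first limit.

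For the second limit, let a bar over a signal denote its average over $T_0\le k<T$. Summing (5) gives
$$\overline{F(\zeta)}+\bar\nu=\frac{\zeta(T)-\zeta(T_0)}{\beta(T-T_0)}.$$
By Lemma 3.1, the root mean square of the right side is $O(T^{-2/3})$ in case (a) and $O(T^{-1})$ in case (b). Since $|\Delta-He|\le K|e|^2$, the root mean square of $\bar\Delta-H\bar e$ is $O(T^{-2/3})$ in case (a). In case (b) it is zero. Thus, up to terms of root mean square $o(T^{-1/2})$,
$$\mathbf L\bar e=-\bar\xi_\perp,\qquad \alpha J'H\bar e=-J'(\bar\xi+\bar\eta).$$

Since $\Pi_HJ=0$, we have $I=\Pi_H\mathbf L^+\mathbf L+S_HH$. To the same accuracy,
$$\bar e=-\Pi_H\mathbf L^+\bar\xi-\alpha^{-1}S_H\bar\xi-\alpha^{-1}S_H\bar\eta .$$
These three terms are uncorrelated, because $\mathbf L^+S_H=0$ and $\eta$ is independent of $\xi$. Adding their variances and using $\|S_H\|_F=\|\bar H^{-1}\|_F$ gives (6). ∎

*Remark 3.3:* The excess over $B_H$ in (6) tends to zero as $\alpha\to\infty$, and the tuning does not use $H$. For $H=I$, the choice $\alpha=\lambda_2$ gives both messages the same gain and already yields a constant of at most $3B/2$.

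## IV. The Lower Bounds

In this section, we show that $B_H$ cannot be reduced. The idea is to build a noise sequence from the algorithm's own messages. This sequence is small when the messages are small, yet it must move the estimate by a definite amount.

Fix $H$, a linear algorithm and an estimate. Let gradient step $t$ return $Hx_t-b_t$, and regard $(b_t)$ and $(w_t)$ as arbitrary input sequences. The estimate is linear in them:
$$\hat x=R[(b_t)]+Q[(w_t)].$$
For a unit eigenvector $u$ of $\mathbf L$, let $\lambda_u$ be its eigenvalue. Define $Q_u[(c_t)]=Q[(c_tu)]$ on scalar sequences. Summing over an orthonormal eigenbasis, the contribution of the noise to the error is
$$V=\frac{\sigma^2}{m}\|Q\|_F^2=\frac{\sigma^2}{m}\sum_u\|Q_u\|_F^2\ge\frac{\sigma^2}{m}\sum_u\|Q_u\|^2. \tag{7}$$
It is the same for every problem in $\mathcal Q_H$.

*Lemma 4.1:* Let $y_t$, $x_t$ and $\hat x$ come from the run with $w=0$ and $b_t=b$. Let $u,v$ be unit eigenvectors of $\mathbf L$, and put $D=uv'$. Then
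$$(\lambda_v-\lambda_u)\,Q_u[(v'y_t)]=D\hat x-R[(b_t^D)],\qquad b_t^D=HDx_t-D(Hx_t-b). \tag{8}$$

*Proof:* Consider a second run, with inputs $b_t^D$ and
$$w_t=(D\mathbf L-\mathbf LD)y_t=(\lambda_v-\lambda_u)(v'y_t)\,u.$$
We claim that each vector returned in the second run is $D$ times the corresponding vector in the first. Suppose this holds before step $t$. The coefficients are scalars, so step $t$ forms $Dy_t$ or $Dx_t$. A communication step then returns $\mathbf LDy_t+w_t=D\mathbf Ly_t$. A gradient step returns $HDx_t-b_t^D=D(Hx_t-b)$.

The claim follows by induction. The second run therefore has the estimate $D\hat x$, which is (8). ∎

We first take $H=I$. The noise-free messages and estimate are then $y_t=c_t(\mathbf L)b$ and $\hat x=p(\mathbf L)b$ for some polynomials $c_t$ and $p$. Moreover $b_t^D=Db$ is constant. Taking $b=v$ in (8), we get
$$Q_u[(c_t(\lambda_v))]=\frac{p(\lambda_v)-p(\lambda_u)}{\lambda_v-\lambda_u}\,u\qquad(\lambda_u\ne\lambda_v). \tag{9}$$
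Divided differences arise in the same way in the perturbation theory of matrix functions [18]. Their use below resembles the adversary method for query lower bounds [19].

*Theorem 4.2:* Let Assumption 2.1 hold and let $E>0$. Over all linear algorithms whose signal energy is at most $E$ throughout $\mathcal Q_I$,
$$\inf\ \sup_{\mathcal Q_I}\ \operatorname{err}(\hat x)=\frac{B}{E+4B}. \tag{10}$$
If the budget applies to the full energy, the right side remains a lower bound, and the infimum is $(1+o(1))B/E$ as $E\to\infty$.

*Proof:* Let
$$\delta=\max\{|p(0)-1|,\ |p(\lambda_2)|,\dots,|p(\lambda_m)|\}.$$
The worst-case error is $\delta^2+V$. The budget, applied to $b=\sqrt m\,v$, gives $\sum_tc_t(\lambda_v)^2\le E$ for every unit eigenvector $v$.

If $\lambda_u>0$, apply (9) with $\lambda_v=0$. For each of the $n$ basis vectors with $\lambda_u=0$, apply it with $\lambda_v=\lambda_2$. In both cases $|p(\lambda_v)-p(\lambda_u)|\ge(1-2\delta)_+$, so
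$$\|Q_u\|\ge\frac{(1-2\delta)_+}{\max(\lambda_u,\lambda_2)\sqrt E}.$$
By (3) and (7), the worst-case error is at least
$$\delta^2+(1-2\delta)_+^2\,B/E.$$
This expression is minimized at $\delta_*=2B/(E+4B)$, where it equals $B/(E+4B)$.

For the upper bound, take the model of Theorem 3.2(b) with $\gamma=1$. Its signal energy and squared bias are quadratic forms in $b$, so their limits are uniform on $\mathcal Q_I$. The largest signal energy is thus $(1+o(1))T$, and the largest bias tends to zero. Taking $b=0$ in (6) shows that $TV\to B+n\sigma^2/(m\alpha^2)$.

Changing $\gamma$ leaves the bias unchanged, multiplies the signal energy by $\gamma^2$ and divides $V$ by $\gamma^2$. Choose $\gamma$ so that the largest signal energy is $E$. Letting $T\to\infty$ and then $\alpha\to\infty$ gives $V\to B/E$.

The nodes know $b=-G(0)$, so they can output
$$\delta_*b+(1-2\delta_*)\hat x_T .$$
The bias of this estimate tends to $\delta_*(I-2S_I)b$, and $I-2S_I$ is orthogonal. Its worst-case error therefore tends to $\delta_*^2+(1-2\delta_*)^2B/E$. This proves (10).

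For the last statement, recall that the full energy is at least the signal energy. The matching upper bound follows from Theorem 3.2(a) with $\alpha$ arbitrarily large. Its limits are again uniform on $\mathcal Q_I$, since the energy and the error are each a quadratic form in $b$ plus a constant. ∎

For general Hessians, the input $b_t^D$ in (8) varies with time. We therefore consider algorithms that forget transient errors in their gradients.

*Definition 4.3:* Consider a linear algorithm with infinitely many gradient steps and a sequence of estimates $\hat x_T$. It is *regular at $H$* if, whenever $w=0$ and $b_t\to b$, both $x_t$ and $\hat x_T$ converge to $S_Hb$.

Exact time-invariant methods are regular. To see this, consider a finite-dimensional algorithm with constant coefficients, zero initial state and one gradient step per iteration. Suppose its noise-free query points converge to $S_Hb$ for every constant $b$. The step response from $b_t$ to $x_t$ then converges, so the impulse response tends to zero. In finite dimension it must do so geometrically. Hence $b_t\to b$ implies $x_t\to S_Hb$, and the same holds for time averages of $x_t$. In particular, the model of Theorem 3.2(b) is regular.

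*Theorem 4.4:* Let Assumption 2.1 hold and let $H_1,\dots,H_m$ be positive definite. For an algorithm regular at $H$, let $E_T$ be the largest signal energy of $\hat x_T$ on $\mathcal Q_H$. Then, for every problem in $\mathcal Q_H$,
$$\liminf_{T\to\infty}E_T\operatorname{err}(\hat x_T)\ge B_H .$$
The constant is sharp, and the averaged model approaches it as $\alpha\to\infty$.

*Proof:* Apply Lemma 4.1 to a test problem in $\mathcal Q_H$. Regularity gives $x_t\to Jx^*$, and so $b_t^D\to HDJx^*-DG^*$. By regularity again, the right side of (8) converges to
$$\Pi_HDJx^*+S_HDG^*. \tag{11}$$
The left side has norm at most $|\lambda_v-\lambda_u|\,\|Q_u\|\sqrt{mE_T}$. We choose the test problem according to $u$.

Suppose $\lambda_u>0$. Take any unit vector $x^*$, together with $b=HJx^*$ and $v=Jx^*/\sqrt m$. Then $G^*=0$, condition (1) holds, and (11) equals $\sqrt m\,\Pi_Hu$. Hence
$$\liminf E_T\|Q_u\|^2\ge|\Pi_Hu|^2/\lambda_u^2 .$$

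Suppose $u=Jq/\sqrt m$ for a unit vector $q\in\mathbb R^n$. Take $\lambda_v=\lambda_2$ and $b=\sqrt m\,v$. Then $x^*=0$ and $G^*=-b$, condition (1) holds, and (11) equals $-J\bar H^{-1}q$. Hence
$$\liminf E_T\|Q_u\|^2\ge|\bar H^{-1}q|^2/\lambda_2^2 .$$

The maps $Q_u$ do not depend on the test problem, so we may add these bounds over an orthonormal eigenbasis. By (2) and (7), $\liminf E_TV\ge B_H$. Sharpness follows from Theorem 3.2(b), whose energy limit is uniform on the bounded set $\mathcal Q_H$. ∎

Identity (9) also explains why the model needs two stages of communication. Let $H=I$, and suppose that an algorithm has $d$ communication steps per iteration. Collect the values $c_t(\lambda)$ from iteration $k$ into a vector $c(k,\lambda)\in\mathbb R^d$. We say that the messages *settle* if, for each eigenvalue $\lambda$, there is $c_\infty(\lambda)$ such that
$$\sum_k|c(k,\lambda)-c_\infty(\lambda)|^2<\infty .$$
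Geometric convergence of the noise-free messages is sufficient.

*Theorem 4.5:* Let $L$ have at least two distinct positive eigenvalues, and suppose the messages settle. If some sequence of estimates has worst-case error on $\mathcal Q_I$ tending to zero, then $c_\infty(0)$ and $c_\infty(\lambda)$ are linearly independent for every positive eigenvalue $\lambda$. In particular, $d\ge2$.

*Proof:* Along the sequence of estimates, $\|Q\|\to0$, $p(0)\to1$, and $p\to0$ at every positive eigenvalue. Suppose $r_0c_\infty(0)+r_1c_\infty(\lambda)=0$. The sequence $h_t=r_0c_t(0)+r_1c_t(\lambda)$ is then square summable, so $Q_u[h]\to0$ for every $u$.

First choose $u$ with $\lambda_u\notin\{0,\lambda\}$. By (9), $Q_u[h]\to-r_0u/\lambda_u$, so $r_0=0$. Now choose $u$ with $\lambda_u=0$. By (9), $Q_u[h]\to-r_1u/\lambda$, so $r_1=0$. ∎

*Remark 4.6:* Constant-step distributed gradient descent and EXTRA have $d=1$. Standard gradient tracking has $d=2$, but both of its messages tend to zero when $x^*=0$, so $c_\infty(\lambda)=0$ for $\lambda>0$. On the graphs of Theorem 4.5, no linear post-processing of a stable run of these methods removes the noise. The model (4) has $c_\infty(0)=\gamma(1,0)$ and $c_\infty(\lambda)=\gamma(0,\lambda_2/\lambda)$, which are orthogonal.

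## V. Convergence Speed and the Ring Example

In this section, we compare the number of rounds needed under noise with $\lambda_m/\lambda_2$, the time scale of consensus. This requires a bound whose constants do not depend on the graph.

*Lemma 5.1:* In (4), let $\alpha=\lambda_2$ and $\beta\le1/(12\lambda_m)$. Let $T$ be even, with $\tau=\beta\lambda_2T\ge1$, and let $\hat x$ be the average of $x(k)$ over $T/2\le k<T$. There is an absolute constant $C$ such that, on $\mathcal Q_I$, the signal energy is at most $C\gamma^2T$, and
$$\operatorname{err}(\hat x)\le C\Big(\exp(-\tau/8)+\frac{B}{\gamma^2T}\Big),\qquad
\text{energy}\le C\Big(\gamma^2T+\frac{n\sigma^2\tau^2\operatorname{tr}L^+}{m\lambda_2}\Big).$$

*Proof:* Project (5) on a unit eigenvector $u$ with eigenvalue $\lambda>0$, so that $e$ and $s$ become scalars. Put $h=\beta\lambda\le1/12$, $\rho=\lambda_2/\lambda$ and $U=e^2+es+s^2$. A noise-free step changes $U$ by
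$$-h\big[(1+2\rho)e^2+(1+\rho)es+s^2\big]+h^2\big[(1+\rho+\rho^2)e^2+(1+2\rho)es+s^2\big].$$
The first bracket is affine in $\rho$, and is at least $U/2$ at $\rho=0$ and $\rho=1$. The second is convex in $\rho$, and is at most $3U$ at these two values. So $U$ contracts by a factor of at most $1-h/4$.

The noise adds $2\beta^2\sigma^2/\gamma^2$ to $\mathbb EU$ in each step, and $U(0)\le(u'b)^2$. Hence
$$\mathbb EU(k)\le\exp(-\beta\lambda k/4)\,(u'b)^2+\frac{8\beta\sigma^2}{\gamma^2\lambda}. \tag{12}$$
For $\lambda=0$, the recursion is $e(k+1)=(1-\beta\lambda_2)e(k)-\beta(\xi(k)+\eta(k))$. Then $\mathbb Ee(k)^2$ satisfies (12) with $\lambda_2$ in place of $\lambda$.

Summing the recursions over the averaging window gives
$$\bar e=-\frac{\bar\xi}{\lambda}+\frac{2(s(T)-s(T/2))}{\beta\lambda T}\quad(\lambda>0),\qquad
\bar e=-\frac{\bar\xi+\bar\eta}{\lambda_2}-\frac{2(e(T)-e(T/2))}{\beta\lambda_2T}\quad(\lambda=0).$$
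By (12) and $\tau\ge1$,
$$\mathbb E\bar e^2\le C\Big(\exp(-\tau/8)(u'b)^2+\frac{\sigma^2}{\gamma^2T\max(\lambda,\lambda_2)^2}\Big).$$
Summing over $u$ and dividing by $m$ proves the error bound.

For the energy, sum (12) over $u$ and $k$, and add the equilibrium messages and the random walk $z-z_\perp$. The signal contributes at most $C\gamma^2T$. The noise contributes at most
$$C\,\frac{n\sigma^2}{m}\big(\beta T\operatorname{tr}L^++\beta^2T^2\big).$$
The claim follows from $\beta T=\tau/\lambda_2$ and $1/\lambda_2\le\operatorname{tr}L^+$. ∎

Fix $\varepsilon\in(0,1/8]$ and a power $P>0$. Let $N$ be the least number of communication steps with which a linear algorithm reaches error $\varepsilon$ on $\mathcal Q_I$, using signal energy at most $PN$. Apply Theorem 4.2, and apply Lemma 5.1 with $\beta=1/(12\lambda_m)$ and $\gamma^2=P/C$. For an absolute constant $C'$, they give
$$\frac{B}{2P\varepsilon}\le N\le C'\Big(\frac{B}{P\varepsilon}+\frac{\lambda_m}{\lambda_2}\log\frac1\varepsilon\Big). \tag{13}$$
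For fixed $P$ and $\varepsilon$, consensus speed is thus attainable under noise exactly when $B=O(\lambda_m/\lambda_2)$. The model of [1] then attains it. The condition fails on large rings, the topology whose four-node case was simulated in [1].

*Corollary 5.2:* Consider the ring with unit weights and $m\ge3$ nodes. Let $n=1$, $0<P\le\sigma^2$ and $0<\varepsilon\le1/8$, and allow full energy at most $PN$ in $N$ communication steps. The least $N$ with which a linear algorithm reaches error $\varepsilon$ on $\mathcal Q_I$ is
$$\Theta\Big(\frac{\sigma^2m^3}{P\varepsilon}\Big),$$
with absolute constants, and the averaged model attains this order. If $N=O(m^2)$, every linear algorithm has worst-case error at least $1/4-O(1/m)$.

*Proof:* The positive eigenvalues are $4\sin^2(\pi j/m)$ for $1\le j<m$. These are of order $\min(j,m-j)^2/m^2$. Hence $B=\Theta(\sigma^2m^3)$ and $\operatorname{tr}L^+/(m\lambda_2)=\Theta(m^3)$. Both lower bounds now follow from Theorem 4.2.

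For the upper bound, use Lemma 5.1 with
$$\tau=C_1\log\frac1\varepsilon,\qquad\gamma^2=\frac P{C_1},\qquad T=2\Big\lceil\frac{C_2\sigma^2m^3}{P\varepsilon}\Big\rceil,\qquad\beta=\frac{\tau}{\lambda_2T}.$$
Choose the absolute constant $C_1$ large, and then $C_2$ large. Since $\varepsilon\log^2(1/\varepsilon)$ is bounded, we get $\beta\le1/48\le1/(12\lambda_m)$, error at most $\varepsilon$, and energy at most $2PT=PN$. ∎

The estimate $b/2$ has worst-case error $1/4$ and uses no communication. Within the mixing time of a large ring, communication therefore gains almost nothing in the worst case.

*Remark 5.3:* The restriction to identical gains is essential. With gains that depend on the node, the ring can average along a path, as in [14]. Node $i$ passes the partial sum $(b_1+\dots+b_i)/m$ to node $i+1$, and the total is then relayed back. Scale each message by $\sqrt{E/2}$. The signal energy is at most $E$, and each of the fewer than $2m$ hops adds variance $2\sigma^2/E$. The error is thus at most $4\sigma^2m/E$. For large $E$, identical gains cost a factor of order at least $m^2$.

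## VI. Conclusions and Discussion

We have determined how far the noise resilience observed in [1] can be improved by linear algorithms with identical gains. On quadratic problems with identity Hessians, neither extra memory nor time-varying gains improve on the tuned, averaged and shrunk model at equal signal energy. For arbitrary positive definite Hessians, the averaged model is asymptotically optimal among regular algorithms. The two terms of $B_H$ correspond to the two Laplacians: the first is the cost of agreeing on a point, and the second is the cost of balancing the gradients.

The lower bounds do not cover nonlinear coding, coefficients that adapt to the data, or Laplacians that change between steps. The upper bound requires smooth strongly convex costs, so it leaves open the median problem mentioned in [1]. It also remains open to find the exact minimax error when a finite budget applies to the full energy.
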